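# A Ceiling on All KV Cache Merges for Diffuse Attention under Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed key–value (KV) cache need not consist of original tokens: its keys, values and biases can all be rewritten. We bound what this freedom is worth for one attention head with $n$ tokens and Gaussian queries, as $n$ grows. We assume that attention is diffuse, meaning that logit variances are at most a small multiple of $\log n$ and the keys are spread over $n^{\Omega(1)}$ directions. For every such cache we prove a lower bound on the output error of every $m$-slot cache, with no restriction on the norm or precision of its parameters. The bound is expressed through the pairwise key gaps and the scores of value-weighted selection. We then specialise it to keys of equal norm that are nearly orthogonal outside groups of bounded size, with comparable token weights and randomly signed values of comparable norm. If the smallest key gap is $\sigma$ and a constant fraction of tokens must go, no merge removes more than a fraction $O(e^{-c\sigma^2})+o(1)$ of the error of eviction with one attention-mass slot. For random keys in dimension $n^{1-o(1)}$, the removable fraction lies asymptotically between $e^{-\sigma^2/2}$ and $\Pr[\mathrm{Poisson}(\sigma^2/2)\le 3]$. The main obstacle is the merged cache's own softmax normaliser. We remove it by showing that parties holding independent summands of the query can estimate it while revealing few slots.

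## 1 Introduction

A long context leaves an attention head with more cache entries than one would like to store. Eviction keeps some of them. Merging builds new ones, by editing values (Zhang et al., 2024), averaging keys (Wang et al., 2024), adding biases (Tian et al., 2026) or optimising whole slots (Eyuboglu et al., 2025; Jiang and Jin, 2026). Anonymous (2026) found that several such operators gain little over their own eviction baselines, and traced this to the gap $\sigma$ between keys under the query covariance. That paper proves that, for a Gaussian logit gap, one constant routing coefficient removes a fraction $e^{-\sigma^2}$ of its squared coefficient error. The step from one coefficient to a whole cache is heuristic, and the result does not cover joint edits, biases or fitted keys. A better operator might therefore escape the limit altogether. Our question is *whether separated keys limit every merge, however it is constructed.* For diffuse heads with Gaussian queries, they do.

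**Contributions.** All results concern one head, Gaussian queries and large $n$.

1. **A lower bound for unrestricted merging** (§4). Theorem 1 applies to each individual diffuse cache, with arbitrary values, and to every merged cache with real parameters. It allows the context length to be any fixed power of the head dimension, and it is informative at budgets proportional to $n$.
2. **An explicit constant for nearly isotropic keys** (§4). For nearly orthogonal keys of equal norm spread over $n^{1-o(1)}$ directions, Theorem 2 gives the factor $\Pr[\mathrm{Poisson}(\sigma^2/2)\ge4]$.
3. **A method for removing the normaliser** (§5). Given a copy of a Gaussian query with sufficiently high constant correlation, the largest of $n$ arbitrary logits can be found by reading $n^a$ of them in expectation, for any fixed $a>0$. This reduces the lower bound to low-rank approximation.
4. **The gain over eviction** (§6). For grouped, nearly orthogonal keys with randomly signed values, value-weighted selection plus one mass slot is optimal among all merges up to a factor $1-O(e^{-c\sigma^2})$. Without repeats, a gain of $e^{-\sigma^2/2}$ is attainable. In the setting of Theorem 2 this exponent is exact.

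## 2 Related work

**Eviction.** Guo et al. (2024) rank tokens by attention times value norm, and Zweiger et al. (2026) use root-mean-square attention. The score in our bound combines the two. Summarising the discarded tokens in one extra slot is also an existing idea (see, e.g., Yang and Li, 2026). Haverbeck et al. (2026) give minimax rates for compression, with lower-bound instances built from sharp attention. Chen et al. (2026b) give nearly tight bounds for weighted subsets, and note that learned caches fall outside their model.

**Merging.** CaM, KVMerger, KeepKV, Attention Matching and Cartridges each return, per head, a cache of the form studied here (Zhang et al., 2024; Wang et al., 2024; Tian et al., 2026; Zweiger et al., 2026; Eyuboglu et al., 2025). We know of three kinds of lower bound for such caches. Exact-representation results (Anonymous, 2026, for value edits; Usami et al., 2026, for fused heads) count the slots needed for zero error. The outputs of $m$ slots lie in an affine space of dimension $m-1$, which is no constraint once $m$ exceeds the value dimension. Bit-counting bounds (Haris and Onak, 2025; Liberty et al., 2026; Chen et al., 2026a) concern worst-case families, and converting them to slots requires a precision limit and loses at least that factor. None of these controls the leading constant of the error for a given cache at a budget such as $n/4$.

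**Techniques.** Flattening a sum of products to a matrix and applying Eckart and Young (1936) is classical. Şimşek et al. (2023) study the analogous choice between copying and averaging neurons in two-layer networks, which have no normaliser. Our protocols use the sampling principle of Clarkson (1995) and the exponential-minimum estimator of Cohen (1997). They are inspired by sublinear protocols for set disjointness under product distributions (Babai et al., 1986; Dershowitz et al., 2021). Passing to a submatrix that avoids rare errors is familiar from matrix rigidity (Friedman, 1993).

**Outside our scope.** We do not bound quantisation, retrieval from the full cache, or summaries read by a mechanism other than softmax attention.

## 3 Setup

Whiten the Gaussian query, subtract any common reference key, and absorb the query mean into the logit offsets. Then $q\sim\mathcal N(0,I_d)$, and token $i\le n$ has logit $b_i+k_i\cdot q$ and value $v_i\in\mathbb R^{d_v}$. The key gap of Anonymous (2026) becomes $\sigma_{ij}=\|k_i-k_j\|$. Put $\beta=\max_i\|k_i\|$ and
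$$h_i(q)=e^{k_i\cdot q-\|k_i\|^2/2},\qquad w_i\propto e^{b_i+\|k_i\|^2/2},\qquad \sum_iw_i=1 .$$
The dense output is $o=\sum_iw_ih_iv_i/Z$, where $Z=\sum_iw_ih_i$.

An *$m$-slot cache* is any list of real keys $\hat k_j$, biases $\hat b_j$ and values $\hat v_j$, $j\le m$. Its logits, normaliser, output and error are
$$\ell_j(q)=\hat b_j+\hat k_j\cdot q,\qquad \hat Z=\sum_je^{\ell_j},\qquad \hat o=\frac1{\hat Z}\sum_je^{\ell_j}\hat v_j,\qquad \mathcal E=\mathbb E\|o(q)-\hat o(q)\|^2 .$$
It may depend in any way on the dense cache and the query law. We always take $m\le n$.

With $\bar v=\sum_iw_iv_i$, define the token scores and the output scale by
$$e_i=\mathbb E\|w_ih_i(v_i-\bar v)\|^2=w_i^2e^{\|k_i\|^2}\|v_i-\bar v\|^2,\qquad V=\sum_ie_i+\mathbb E\|o-\bar v\|^2 .$$
For a nonnegative list, $\mathrm{Tail}_r$ is the sum of all but its $\lfloor r\rfloor$ largest entries. The *gap kernel* $K_t$ is the positive semidefinite matrix with entries $e^{-t\sigma_{ij}^2/2}$.

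The dense cache is *$\gamma$-spread* if, for every unit vector $\xi$,
$$\frac1n\sum_i(k_i\cdot\xi)^2\le n^{-\gamma}\qquad\text{and}\qquad\sum_iw_i(k_i\cdot\xi)^2\le n^{-\gamma}.\tag{1}$$
For example, take comparable weights and independent uniform keys on a sphere of fixed radius in dimension $d=n^{\theta}$. With high probability, (1) holds for any fixed $\gamma<\min(\theta,1)$.

## 4 The limits of unrestricted merging

**Theorem 1 (Lower bound for every merge).** *For each $\gamma\in(0,1)$ there are $\delta\in(0,\frac12]$, $c>0$ and $n_0$ with the following property. Let a cache of $n\ge n_0$ tokens be $\gamma$-spread, with $\beta^2\le c\log n$. Let $\lambda_i\ge0$ satisfy $K_\delta\succeq\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Then every $m$-slot cache has*
$$\mathcal E\ \ge\ \mathrm{Tail}_{m+n^{1-c}}\big(\lambda_1^2e_1,\dots,\lambda_n^2e_n\big)-n^{-c}\,V .\tag{2}$$
*If $\gamma>2/3$, one can take $\delta=1/2$.*

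One may always set each $\lambda_i$ to the smallest eigenvalue of $K_\delta$. When that eigenvalue is close to one, (2) says that $m$ synthetic slots recover little more than the scores of the $m$ best tokens. The constants do not depend on $d$ or $d_v$. The bound holds even for a merge fitted to the true query law, so better calibration cannot evade it. All proofs are in Appendix A.

**Why a rank argument is not enough.** Write $q=x_1+x_2$ with independent summands. As a function of $(x_1,x_2)$, the numerator of an $m$-slot cache has rank at most $m$. With separated keys and nonzero values, the dense numerator has rank $n$. However, the two numerators are divided by different functions, and division can change the rank.

For an example, take orthonormal vectors $p_1,\dots,p_{n/2},r_1,r_2$. Use the $n$ keys $p_i+r_j$, equal weights, and orthonormal values indexed by $i$ alone. The factor $e^{r_1\cdot q}+e^{r_2\cdot q}$ cancels, so $n/2$ slots are exact. Yet $K_\delta\succeq(1-e^{-\delta})^2I$, each $e_i$ has order $n^{-2}$, and $V=O(1/n)$, so the right side of (2) is positive for large $n$. This cache violates (1), which therefore cannot be dropped.

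Dominant directions can be handled by conditioning. Fixing the projection of $q$ on a chosen subspace turns both caches into caches of the same sizes on the orthogonal complement. Theorem 1 applies on each slice where the residual keys and conditional weights satisfy its hypotheses, and the resulting bounds can be averaged.

When the keys occupy almost $n$ directions, we can split the query into many summands and obtain an explicit factor.

**Theorem 2 (Poisson factor).** *Fix $\sigma>0$ and let $n\to\infty$. Suppose that $\|k_i\|^2=\sigma^2/2$ for all $i$, that $\max_{i\ne j}|k_i\cdot k_j|\le n^{-\Omega(1)}$, and that for each $\gamma<1$ the cache is eventually $\gamma$-spread. Then, uniformly over values, budgets and $m$-slot caches,*
$$\mathcal E\ \ge\ \Pr[\mathrm{Poisson}(\sigma^2/2)\ge4]\cdot\mathrm{Tail}_{m+o(n)}(e_1,\dots,e_n)-o(V).$$

Here every gap tends to $\sigma$. The hypotheses hold with high probability for comparable weights and uniform random keys with $d\ge n^{1-o(1)}$. This includes any fixed ratio $n/d$.

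## 5 Removing the normaliser

The merged keys may be arbitrarily large, so $\hat Z$ need not concentrate and may switch abruptly between slots. We look for a small amount of information about $q$ that determines $\hat Z$ approximately, while keeping the summands of $q$ conditionally independent.

**Probing protocols.** Write $q=x_1+\dots+x_T$ with independent *blocks* $x_u\sim\mathcal N(0,\tau_uI)$, where $\sum_u\tau_u=1$. Party $u$ holds $x_u$, and all parties know the functions $\ell_j$. They take a fixed number of turns in a fixed order. On its turn, a party names a list of slots, using its own block, private and public randomness, and the transcript so far. Naming slot $j$ publishes $\hat k_j\cdot x_1,\dots,\hat k_j\cdot x_T$. The *cost* is the number of turns plus the number of names. The protocol *fails* if no named slot maximises $\ell_j(q)$.

**Lemma 1 (Unequal blocks).** *Fix $a\in(0,1)$ and let $\delta=(a/192)^{\lceil8/a\rceil}$. For large $n$, any $m\le n$ affine functions have a protocol for two blocks of variances $1-\delta$ and $\delta$, with expected cost at most $n^a$ and failure probability at most $n^{-10}$.*

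It matters that $\delta$ does not depend on $n$. If the second block had vanishing variance, the smallest eigenvalue of $K_\delta$ would vanish for bounded gaps.

**Lemma 2 (Equal blocks).** *Fix $T\ge2$. Any $m\le n$ affine functions have a protocol for $T$ blocks of variance $1/T$ that never fails and has expected cost $O_T(n^{T/(T+1)})$.*

Repeating either protocol with randomly perturbed biases estimates $\hat Z$. To state the consequence, let $\mathcal F_u=L^2(\mathcal N(0,\tau_uI))$ and define
$$\varphi_{iu}(x)=e^{k_i\cdot x-\tau_u\|k_i\|^2},\qquad z_i=w_ie^{\|k_i\|^2/2}(v_i-\bar v).$$
The $\varphi_{iu}$ are unit vectors in $\mathcal F_u$ with Gram matrix $K_{\tau_u}$. Moreover $\|z_i\|^2=e_i$, and
$$Z\,(o-\bar v)=\sum_iz_i\,\varphi_{i1}(x_1)\cdots\varphi_{iT}(x_T).\tag{3}$$

**Proposition 1 (Reduction to low rank).** *Fix $0<a<\gamma<1$ and blocks for which Lemma 1 or Lemma 2 gives expected cost at most $n^a$. Put $\varepsilon=(\gamma-a)/20$ and $\eta=n^{-\varepsilon/3}$. There is $c>0$ such that the following holds for large $n$, for every $\gamma$-spread cache with $\beta^2\le c\log n$, and for every $m$-slot cache. There are $\varphi'_{iu}\in\mathcal F_u$ with*
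$$\|\varphi'_{iu}\|\le n^{\varepsilon/T},\qquad\sum_i\|\varphi'_{iu}-\varphi_{iu}\|^2\le n^{1-15\varepsilon}\quad\text{for each }u,\tag{4}$$
*and a sum $\mathcal R$ of $m$ elementary tensors in $\mathbb R^{d_v}\otimes\mathcal F_1\otimes\dots\otimes\mathcal F_T$, such that*
$$\Big\|\sum_iz_i\otimes\varphi'_{i1}\otimes\dots\otimes\varphi'_{iT}-\mathcal R\Big\|\le(1+2\eta)\sqrt{\mathcal E}+3\eta\sqrt V.\tag{5}$$

An accurate merge thus yields an almost equally accurate rank-$m$ approximation of a perturbed version of (3). The next lemma absorbs the perturbation. A *contraction* is a linear map of operator norm at most one.

**Lemma 3 (Perturbed rank bound).** *Let $A$ and $B$ map $\mathbb R^n$ into Hilbert spaces and have columns $A_i$ and $B_i$. Let $\Lambda=\mathrm{diag}(\lambda_i)$ with $0\le\lambda_i\le1$, let $0<\eta\le1$, and let $m'\ge1$ be an integer. Suppose that contractions $Q,Q'$ into $\mathbb R^n$ satisfy*
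$$\|QA-\Lambda^{1/2}\|_F^2\le\eta^2m',\qquad\|Q'B-\Lambda^{1/2}\|_F^2\le\eta^2m'.$$
*Then every $\mathcal R$ of rank at most $m$ satisfies*
$$\Big\|\sum_i\sqrt{e_i}\,A_i\otimes B_i-\mathcal R\Big\|\ge\sqrt{\mathrm{Tail}_{m+2m'}(\lambda_i^2e_i)}-3\eta\sqrt{\textstyle\sum_ie_i}.$$

## 6 The gain over eviction

We now compare the lower bounds with a concrete method. Fix $\beta,\sigma>0$, an integer $g\ge1$, and constants $\gamma_0\in(0,1]$, $C_0\ge1$ and $\alpha<1$. A sequence of caches and budgets with $n\to\infty$ is *grouped* if the following hold.

- All keys have norm $\beta$, and all gaps are at least $\sigma-o(1)$.
- The tokens form groups of size at most $g$, and $|k_i\cdot k_j|\le n^{-\gamma_0}$ across groups.
- The numbers $nw_i$ and $\|v_i\|$ lie in $[1/C_0,C_0]$, and $1\le m\le\alpha n$.
- The values are fixed vectors multiplied by an independent uniform sign for each group.

A group models repeated occurrences of one token. Its keys may be strongly correlated and its values may be identical.

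*Compensated eviction* keeps the $m-1$ tokens with the largest $w_i\|v_i\|$ and evicts the remaining set $E$. Its last slot has key zero and value zero, and contributes the constant $\sum_{i\in E}w_i$ to the normaliser. Let $\mathcal E_{\rm ev}$ be its error, and let $\mathcal E_{\rm opt}$ be the infimum of the error over all $m$-slot caches chosen after seeing the signs. Both are averaged over the signs.

**Theorem 3 (Ceiling on the gain).** *For grouped caches:*

*(a) There are $C,c>0$, depending only on $\gamma_0$, such that*
$$\mathcal E_{\rm opt}\ge\big(1-Cg\,e^{-c\sigma^2}-o(1)\big)\,\mathcal E_{\rm ev}.$$

*(b) If $g=1$ and $\sigma^2=2\beta^2$, then $\mathcal E_{\rm opt}/\mathcal E_{\rm ev}$ is eventually bounded away from zero, and*
$$1-\mathcal E_{\rm opt}/\mathcal E_{\rm ev}\ \ge\ e^{-\sigma^2/2}-o(1).$$

*(c) If in addition the cache is eventually $\gamma$-spread for each $\gamma<1$, then*
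$$1-\mathcal E_{\rm opt}/\mathcal E_{\rm ev}\ \le\ e^{-\sigma^2/2}\Big(1+\frac{\sigma^2}2+\frac{\sigma^4}8+\frac{\sigma^6}{48}\Big)+o(1).$$

For random keys and any polynomial context length, the best possible gain is therefore $e^{-\Theta(\sigma^2)}$ for large $\sigma$. In the setting of (c), it is $e^{-\sigma^2/2}$ up to a polynomial factor, and at $\sigma=4$ it is asymptotically below 4.3%. The form of the single-route formula $e^{-\sigma^2}$ survives for arbitrary operators, although its exponent changes.

The mass slot is an essential part of this baseline. With $g=1$, equal weights, unit values and $m=\Theta(n)$, plain eviction of a fixed set has $n/m+o(1)$ times as much error (Appendix A). For well-separated keys, this one slot obtains almost all the improvement that merging can offer.

## 7 Discussion and conclusion

The bounds concern what a softmax cache can represent, so they apply whether its slots come from a formula, a regression or end-to-end training. Theorems 1 and 2 need no randomness in the dense cache. In particular, they apply to caches with very short descriptions, for which bit counting gives no obstruction.

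**Limitations.** We treat the mean squared output error of one head under Gaussian queries. We prove nothing about sharply peaked retrieval heads, interactions between layers, or task scores. The results are asymptotic, and the value of $\delta$ obtained for $\gamma\le2/3$ is very small. At the gaps $\sigma\approx1$ measured by Anonymous (2026), the bounds are weak, so they do not account numerically for those experiments. We do not know whether the exponent $\sigma^2/2$ remains exact for all polynomial context lengths.

**Conclusion.** In a diffuse head with Gaussian queries, the gap kernel limits every merged cache. For the grouped caches of §6, rewriting all keys, biases and values improves on compensated eviction by a fraction that is exponentially small in the squared key gap.

## A Derivations

We use the Schur product theorem and four other standard facts.

- *Gaussian concentration.* An $M$-Lipschitz function of a standard Gaussian deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2M^2)}$.
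- *Transport inequality* (Talagrand, 1996). A law with density at most $1/\pi$ relative to $\mathcal N(0,\tau I)$ can be coupled to that Gaussian with mean squared distance at most $2\tau\log(1/\pi)$.
- *Square roots* (Powers and Størmer, 1970). For positive semidefinite $n\times n$ matrices, $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|_F^2\le\|\Gamma-\tilde\Gamma\|_*\le\sqrt n\,\|\Gamma-\tilde\Gamma\|_F$.
- *Low-rank approximation* (Eckart and Young, 1936). The squared Frobenius distance from a matrix to the matrices of rank at most $r$ is $\mathrm{Tail}_r$ of its squared singular values.

Both protocols rely on one sampling observation. Draw $s$ entries uniformly, with replacement, from a fixed list of numbers. The expected fraction of the list that strictly exceeds every drawn entry is at most $1/(s+1)$, by symmetry among $s+1$ draws.

**Lemma 1.** Set
$$\theta=a/192,\qquad R=\lceil8/a\rceil,\qquad s=\lceil n^{a/2}\rceil,\qquad\nu=\sqrt{24\log n},$$
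so that $\delta=\theta^R$. Using private randomness, party 1 writes $x_1=g_1+\dots+g_R$ with independent $g_r\sim\mathcal N(0,\theta^{r-1}(1-\theta)I)$. Put $y_r=q-g_1-\dots-g_r$, which has law $\mathcal N(0,\theta^rI)$.

Party 1 takes every turn and maintains a list of candidates, starting from $C_0=\{1,\dots,m\}$. In round $r\le R$ it names $s$ uniform draws from $C_{r-1}$, or nothing if that list is empty. Let $M_r$ be the largest logit named so far. Let $P$ project onto the span of the keys named so far, and put $\hat k_j^\perp=(I-P)\hat k_j$. Then
$$\ell_j(q)-M_r=\hat k_j^\perp\cdot y_{r-1}-t_j,$$
where $t_j$ is determined by $g_1,\dots,g_{r-1}$ and the named logits. With $\varsigma_j=\theta^{(r-1)/2}\|\hat k_j^\perp\|$, set
$$C_r=\{j\in C_{r-1}:\ \hat k_j^\perp\cdot g_r+\nu\sqrt\theta\,\varsigma_j>t_j\}.$$
After round $R$, party 1 names all of $C_R$.

To analyse round $r$, condition on $g_1,\dots,g_{r-1}$, on the slots named through that round, and on their logits. Given $g_1,\dots,g_{r-1}$ and the sampling coins, the event that a particular sequence has been named depends only on the projection of $y_{r-1}$ onto the span of its keys. Hence $(I-P)g_r$ and $(I-P)y_r$ remain independent centred Gaussians, with their original variances on the range of $I-P$.

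*Failure.* A candidate with $\ell_j(q)>M_r$ is discarded only if $\hat k_j^\perp\cdot y_r>\nu\sqrt\theta\,\varsigma_j$. This event has probability at most $e^{-\nu^2/2}=n^{-12}$. If it never occurs, then either a maximiser is named in some round or every maximiser survives to $C_R$. The failure probability is at most $Rn^{-11}\le n^{-10}$.

*Cost.* For $j\in C_{r-1}$, let $p_j$ and $p_j'$ be the conditional probabilities of $\ell_j(q)>M_r$ and of $j\in C_r$. The event $\hat k_j^\perp\cdot y_r\ge0$ is conditionally independent of $j\in C_r$ and has probability at least $1/2$. Therefore
$$p_j'\le2\Pr\big[\hat k_j^\perp\cdot y_{r-1}+\nu\sqrt\theta\,\varsigma_j>t_j\big]\le2e^{\nu^2\theta/2}\sqrt{p_j}=2n^{a/16}\sqrt{p_j}.$$
The second inequality is Cauchy–Schwarz, applied to the likelihood ratio of a Gaussian shifted by $\nu\sqrt\theta$ standard deviations. If $\varsigma_j=0$, then $p_j'=p_j\in\{0,1\}$ and the bound still holds.

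The sampling observation gives $\mathbb E[\sum_jp_j\mid C_{r-1}]\le|C_{r-1}|/(s+1)$. By concavity of the square root,
$$\mathbb E|C_r|\le2n^{a/16}s^{-1/2}\,\mathbb E|C_{r-1}|\le n^{-a/8}\,\mathbb E|C_{r-1}|$$
for large $n$. Thus $\mathbb E|C_R|\le1$, and the expected cost is at most $(R+1)+Rs+1\le n^a$. □

**Lemma 2.** Party 1 names $s=\lceil n^{T/(T+1)}\rceil$ uniform draws. Let $M$ be their largest logit and $P$ the projection onto the span of their keys. Write $\ell_j(q)-M=\sum_u\hat k_j^\perp\cdot x_u-t_j$, where $\hat k_j^\perp=(I-P)\hat k_j$ and $t_j$ is now public. Keeping $P$ and $t_j$ fixed, each party $u$ then names every $j$ with $\hat k_j^\perp\cdot x_u>t_j/T$. Any slot whose logit exceeds $M$ is named by some party, so the protocol never fails.

Condition on the first turn, and let $p_j=\Pr[\ell_j(q)>M]$. The parties name $j$ independently and with equal probabilities. If all of them name it, then $\ell_j(q)>M$. Each therefore names it with probability at most $p_j^{1/T}$. Since $\mathbb E\sum_jp_j\le m/(s+1)$, concavity bounds the expected cost by
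$$(T+1)+s+Tm(s+1)^{-1/T}=O_T(n^{T/(T+1)}).\qquad\square$$

**Proposition 1.** Subtracting $\bar v$ from the values of both caches, assume $\bar v=0$. Either protocol fails with probability at most $n^{-4T-2}$. Put $H=n^{\varepsilon/T}$. Choose $c\le1/8$ so small that, for $x\sim\mathcal N(0,\tau I)$ with $\tau\le1$,
$$\Pr[k_i\cdot x>\log H]\le e^{-(\log H)^2/(2c\log n)}\le n^{-4T-3}.\tag{6}$$

*Step 1: the two normalisers.* Let $L=\lceil n^\varepsilon\rceil$, and draw public independent standard exponential variables $X_{lj}$ for $l\le L$ and $j\le m$. For each $l$, run the protocol on the affine functions $\ell_j-\log X_{lj}$, using the same blocks every time. Define
$$\zeta=\frac1L\sum_{l=1}^L\ \min_{j\text{ named in run }l}X_{lj}e^{-\ell_j(q)}.$$
This number is determined by the transcript and the public randomness.

Given $q$, the minimum of $X_{lj}e^{-\ell_j(q)}$ over all $j$ is exponential with rate $\hat Z(q)$. Unless some run fails, $\zeta\hat Z(q)$ therefore coincides with an average of $L$ independent standard exponentials. A Chernoff bound gives
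$$\Pr[|\zeta\hat Z(q)-1|>\eta]\le Ln^{-4T-2}+2e^{-L\eta^2/8}\le n^{-4T-1}.\tag{7}$$

For the dense cache, (1) shows that $\sum_iw_i\min(h_i,H)$ is $Hn^{-\gamma/2}$-Lipschitz. By (6), it equals $Z$ outside an event of probability $n^{-4T-2}$. Its mean is within $1/n$ of one, because $\mathbb E(h_i-H)_+\le e^{\beta^2/2}\Pr[h_i>H]^{1/2}$. Since $\eta^2n^\gamma/H^2$ is a positive power of $n$, Gaussian concentration gives
$$\Pr[|Z(q)-1|>\eta]\le n^{-4T-1}.\tag{8}$$

*Step 2: conditioning on the transcript.* Record all names and ends of turns as a word $\omega$, and put $t=\lceil n^{a+2\varepsilon}\rceil$. By Markov's inequality, $\omega$ has length at most $t$ with probability $1-O(n^{-\varepsilon})$. There are at most $(n+2)^t$ such words. Let $P_\omega$ project onto the span of the keys named in $\omega$. Let $\mathcal G$ consist of the public randomness, the word $\omega$, and $P_\omega x_1,\dots,P_\omega x_T$. Then $\zeta$ is a function of $\mathcal G$.

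Fix the public randomness, a word $\omega$, and the projections $P_\omega x_u$. These determine every number that would be published along $\omega$. The protocol produces $\omega$ exactly when each party, shown the relevant prefixes of that transcript, produces its own part of $\omega$. This is an intersection of $T$ independent events, the $u$-th depending only on $(I-P_\omega)x_u$ and the private randomness of party $u$. Let $\pi$ be the probability of the intersection. It follows that the blocks are independent given $\mathcal G$, and that each $(I-P_\omega)x_u$ has density at most $1/\pi$ relative to its Gaussian law.

The probability of producing a given word while $\pi<(n+2)^{-2t}$ is at most $(n+2)^{-2t}$. Also, for a fixed projection $P$ of rank at most $t$, we have $\mathbb Ee^{\|Px_u\|^2/4}\le2^{t/2}$, and hence
$$\Pr[\|Px_u\|^2>10t\log n]\le2^{t/2}n^{-5t/2}.$$
A union bound over words of length at most $t$ now shows that, with probability $1-O(n^{-\varepsilon})$,
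$$\mathrm{rank}\,P_\omega\le t,\qquad\pi\ge(n+2)^{-2t},\qquad\max_u\|P_\omega x_u\|^2\le10t\log n .$$

For such $\mathcal G$, couple the conditional law of $x_u$ to $\tilde x_u\sim\mathcal N(0,\tau_uI)$. Use the transport inequality on the range of $I-P_\omega$ and an independent Gaussian on the range of $P_\omega$. This gives
$$\mathbb E[\|x_u-\tilde x_u\|^2\mid\mathcal G]\le2\log(1/\pi)+\|P_\omega x_u\|^2+t\le20t\log n.\tag{9}$$

*Step 3: a grid without exceptional points.* The merged numerator may be arbitrarily large on the exceptional event in (7). We avoid that event by sampling a finite grid.

Given $\mathcal G$, and independently for each $u$, draw $N=n^4$ independent pairs $(x_u^l,\tilde x_u^l)$ from an optimal quadratic coupling of the two laws. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The grid consists of the $N^T$ points $x_1^{l_1}+\dots+x_T^{l_T}$. By conditional independence, each grid point has the same joint law with $\mathcal G$ as $q$ does.

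Equip $\mathbb R^N$ with the averaged inner product. Let $f_{iu}=(\varphi_{iu}(x_u^l))_l$ and $\tilde f_{iu}=(\varphi_{iu}(\tilde x_u^l))_l$, and let $\tilde\Gamma_u$ be the Gram matrix of the $\tilde f_{iu}$. With probability $1-O(n^{-\varepsilon})\ge1-\eta$, all of the following hold.

1. At every grid point, $|\zeta\hat Z-1|\le\eta$ and $|Z-1|\le\eta$. This follows from (7), (8) and a union bound.
2. Every entry of every $f_{iu}$ and $\tilde f_{iu}$ is at most $H$. This follows from (6), since each sampled point is marginally Gaussian.
3. For each $u$, $\frac1N\sum_l\|x_u^l-\tilde x_u^l\|^2\le20tn^\varepsilon\log n$. This follows from (9) and Markov's inequality.
4. For each $u$, $\|\tilde\Gamma_u-K_{\tau_u}\|_F\le n^{-1/2}$. Indeed, $\mathbb E\varphi_{iu}^4\le e^{4\beta^2}$, so the expected squared norm is at most $n^2e^{4\beta^2}/N\le n^{-3/2}$.

Write $\|\cdot\|_{\rm grid}$ for the root-mean-square norm over the grid, and put
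$$Y=(1+\eta)\|o-\hat o\|_{\rm grid}+2\eta\|o\|_{\rm grid}.$$
Then $(\mathbb EY^2)^{1/2}\le(1+\eta)\sqrt{\mathcal E}+2\eta\sqrt V$. Some outcome satisfying 1–4 has $Y^2\le\mathbb EY^2/(1-\eta)$, and hence $Y\le(1+2\eta)\sqrt{\mathcal E}+3\eta\sqrt V$. Fix such an outcome.

By (3), the restriction of $Zo$ to the grid is $\sum_iz_i\otimes f_{i1}\otimes\dots\otimes f_{iT}$. Since $\zeta$ is now a constant, the restriction of
$$\zeta\hat Z\hat o=\sum_j\zeta e^{\hat b_j}\hat v_j\prod_ue^{\hat k_j\cdot x_u}$$
is a sum of $m$ elementary tensors. Their difference is $\zeta\hat Z(o-\hat o)+(Z-\zeta\hat Z)o$, whose norm is at most $Y$ by item 1.

*Step 4: returning to $\mathcal F_u$.* By polar decomposition, the maps with columns $\tilde f_{iu}$ and $\varphi_{iu}$ are $\tilde W\tilde\Gamma_u^{1/2}$ and $WK_{\tau_u}^{1/2}$ for partial isometries $\tilde W$ and $W$. By item 4 and the square-root inequality, the contraction $J_u=W\tilde W^*$ satisfies
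$$\sum_i\|J_u\tilde f_{iu}-\varphi_{iu}\|^2\le\|\tilde\Gamma_u^{1/2}-K_{\tau_u}^{1/2}\|_F^2\le1.$$

Set $\varphi'_{iu}=J_uf_{iu}$. Item 2 gives $\|\varphi'_{iu}\|\le H$. It also gives $|\varphi_{iu}(x_u^l)-\varphi_{iu}(\tilde x_u^l)|\le H|k_i\cdot(x_u^l-\tilde x_u^l)|$. Using (1) and item 3,
$$\sum_i\|\varphi'_{iu}-\varphi_{iu}\|^2\le2+40H^2n^{1-\gamma}\,tn^\varepsilon\log n=O(n^{1-16\varepsilon}\log n).$$
This proves (4). Applying the contraction $I\otimes J_1\otimes\dots\otimes J_T$ to the two tensors of Step 3 proves (5). □

**Lemma 3.** Let $D=\mathrm{diag}(\sqrt{e_i})$. Applying $Q\otimes Q'$ increases neither the norm nor the rank of $\mathcal R$, and it sends the sum to $(QA)D(Q'B)^\top$.

At most $m'$ singular values of $QA-\Lambda^{1/2}$ exceed $\eta$. Thus $QA$ differs by a matrix of rank at most $m'$ from $\Lambda^{1/2}+X$, where $\|X\|_{\rm op}\le\eta$. The same holds for $Q'B$, with a matrix $X'$. Consequently, $(QA)D(Q'B)^\top$ differs by rank at most $2m'$ from
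$$(\Lambda^{1/2}+X)D(\Lambda^{1/2}+X')^\top.$$
This last matrix is within $(2\eta+\eta^2)\|D\|_F\le3\eta\|D\|_F$ of $\Lambda D$. Apply the Eckart–Young theorem to $\Lambda D$. □

**Theorem 1.** For general $\gamma$, use Lemma 1 with $a=\gamma/2$. If $\gamma>2/3$, use instead Lemma 2 with $T=2$, $\delta=1/2$ and a fixed $a\in(2/3,\gamma)$. Apply Proposition 1.

Write $z_i=\sqrt{e_i}\,\hat z_i$ with $\|\hat z_i\|=1$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Since $K_\delta$ has unit diagonal, $\lambda_i\le1$. The families $(\varphi_{i1})_i$ and $(\hat z_i\otimes\varphi_{i2})_i$ have Gram matrices
$$K_\delta\circ K_{1-2\delta}\qquad\text{and}\qquad K_\delta\circ(\hat z_i\cdot\hat z_j)_{ij}.$$
Each second factor is positive semidefinite with unit diagonal, so both matrices dominate $\Lambda$ by the Schur product theorem. If a family's Gram matrix dominates $\Lambda$, then sending its $i$-th member to the $i$-th column of $\Lambda^{1/2}$ defines a contraction on its span. Extend this map by zero, and call the two resulting contractions $Q$ and $Q'$.

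By (4), Lemma 3 applies to $A_i=\varphi'_{i1}$ and $B_i=\hat z_i\otimes\varphi'_{i2}$ with $m'=\lceil n^{1-10\varepsilon}\rceil$. Put $S=\mathrm{Tail}_{m+2m'}(\lambda_i^2e_i)$, and note that $S\le V$. Together with (5), the lemma gives
$$(1+2\eta)\sqrt{\mathcal E}\ge\sqrt S-6\eta\sqrt V.$$
Hence $\sqrt{\mathcal E}\ge\sqrt S-8\eta\sqrt V$, and so $\mathcal E\ge S-16\eta V$. Decreasing $c$ so that $c<\varepsilon/3$ gives (2) for large $n$. □

**Theorem 2.** Here $\beta^2=\sigma^2/2$. Fix $T\ge4$, choose $T/(T+1)<a<\gamma<1$, and apply Proposition 1 with equal blocks.

Let $\rho_{ij}=k_i\cdot k_j/\beta^2$. The spread assumption gives $\max_i\sum_j\rho_{ij}^2\le n^{o(1)}$. Since the off-diagonal $|\rho_{ij}|$ are polynomially small,
$$\sum_{i\ne j}\rho_{ij}^4=o(n).\tag{10}$$
With $p=e^{-\beta^2/T}$, write $\varphi_{iu}=\sqrt p\,\mathbf 1+\sqrt{1-p}\,\chi_{iu}$, where $\chi_{iu}$ is a unit vector orthogonal to the constants. By convexity,
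$$|\langle\chi_{iu},\chi_{ju}\rangle|=\frac{|e^{\rho_{ij}\beta^2/T}-1|}{e^{\beta^2/T}-1}\le|\rho_{ij}|.\tag{11}$$

For $U\subseteq\{1,\dots,T\}$, let $\Pi_U$ project the factors in $U$ onto mean-zero functions and the other block factors onto constants. These projections are mutually orthogonal and map elementary tensors to elementary tensors. Put $p_U=(1-p)^{|U|}p^{T-|U|}$.

Suppose $|U|\ge4$. Regard a tensor as a matrix, with two factors from $U$ on one side and all remaining factors, including the value, on the other. Then $\Pi_U\mathcal R$ has rank at most $m$, and
$$\Pi_U(z_i\otimes\varphi_{i1}\otimes\dots\otimes\varphi_{iT})=\sqrt{p_Ue_i}\,A_i^0\otimes B_i^0 .$$
Here $A_i^0$ and $B_i^0$ are unit vectors, each containing at least two factors $\chi_{iu}$. By (10) and (11), the Gram matrix $\Gamma$ of either family satisfies $\|\Gamma^{1/2}-I\|_F^2\le\|\Gamma-I\|_F^2=o(n)$. Polar decomposition gives a contraction sending that family to the columns of $\Gamma^{1/2}$.

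Define $A_i$ and $B_i$ from the $\varphi'_{iu}$ by the same projections and normalising constants. Changing one factor at a time and using (4),
$$\sum_i\big(\|A_i-A_i^0\|^2+\|B_i-B_i^0\|^2\big)=O_{T,\beta}(n^{2\varepsilon}\,n^{1-15\varepsilon})=o(n).$$
Lemma 3 therefore applies with $\Lambda=I$, some $m'=o(n)$ and a tolerance tending to zero. Sum the squared bounds over the orthogonal projections $\Pi_U$ and use (5). The result is
$$\mathcal E\ge\Pr[\mathrm{Binomial}(T,1-p)\ge4]\cdot\mathrm{Tail}_{m+o(n)}(e_i)-o(V).$$
This holds for every fixed $T$, with error terms independent of the values, the budget and the merged cache. The binomial law tends to $\mathrm{Poisson}(\beta^2)$ as $T\to\infty$. Letting $T$ grow sufficiently slowly with $n$ completes the proof. □

**Theorem 3.** Put $e_i^0=w_i^2e^{\beta^2}\|v_i\|^2$ and $S=\mathrm{Tail}_m(e_i^0)$. Each $e_i^0$ has order $n^{-2}$. Hence $S$ has order $1/n$, and changing the budget by $o(n)$ changes $S$ by $o(S)$.

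*The error of eviction.* Compensated eviction has normaliser $Z'=\sum_{i\notin E}w_ih_i+\sum_{i\in E}w_i$. Since $\mathrm{Cov}(h_i,h_j)=e^{k_i\cdot k_j}-1$, both $Z$ and $Z'$ tend to one in probability. Jensen's inequality bounds each of their negative moments uniformly in $n$. Hence $1/Z$ and $1/Z'$ tend to one in $L^4$, and
$$o-\hat o=\sum_iw_i(h_i\mathbf 1_{i\in E}+\Delta_i)\,v_i,\qquad\max_i\|\Delta_i\|_{L^2}=o(1).$$
Averaging over signs removes all cross terms between groups. Within a group, $\mathbb Eh_ih_j=e^{\beta^2-\sigma_{ij}^2/2}$. Therefore
$$\mathcal E_{\rm ev}\le\big(1+(g-1)e^{-\sigma^2/2}+o(1)\big)S,\tag{12}$$
and $\mathcal E_{\rm ev}=(1+o(1))S$ when $g=1$.

*The terms in the lower bounds.* The same cancellation gives $\mathbb E\|\bar v\|^2=O(1/n)$ and $\mathbb EV=O(1/n)$, where the expectations are over signs. It follows that $\mathbb E\sum_i|e_i-e_i^0|=o(1/n)$. Because $\mathrm{Tail}_r$ is 1-Lipschitz in $\ell_1$,
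$$\mathbb E\,\mathrm{Tail}_{m+o(n)}(e_i)=(1+o(1))S,\qquad\mathbb EV=O(S).\tag{13}$$

*Part (a).* Each absolute row sum of the key Gram matrix is at most $g\beta^2+n^{1-\gamma_0}$. Since $w_i\le C_0/n$, the cache is eventually $\gamma_0/2$-spread. Let $\delta$ be the corresponding constant of Theorem 1. With $\rho_{ij}=k_i\cdot k_j/\beta^2$,
$$(K_\delta)_{ij}=\sum_{r\ge0}\Pr[\mathrm{Poisson}(\delta\beta^2)=r]\,\rho_{ij}^r ,$$
and each term is a positive semidefinite matrix. Delete the terms with $r<r_0=\lceil2/\gamma_0\rceil$. Their total weight is
$$p_0=\Pr[\mathrm{Poisson}(\delta\beta^2)<r_0]\le2^{r_0}e^{-\delta\beta^2/2}\le2^{r_0}e^{-\delta\sigma^2/4}.$$
The last step uses $\sigma^2\le2\beta^2$, which holds because squared gaps across groups tend to $2\beta^2$.

The remaining matrix has diagonal $1-p_0$. Its other entries have absolute value at most $e^{-\delta\sigma^2/2}+p_0+o(1)$ within groups and $O(n^{-2})$ across groups. By Gershgorin's theorem and $K_\delta\succeq0$, the smallest eigenvalue of $K_\delta$ is at least $\lambda-o(1)$, where
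$$\lambda=\max\{0,\ 1-gp_0-(g-1)e^{-\delta\sigma^2/2}\}.$$
Theorem 1 and (13) give $\mathcal E_{\rm opt}\ge(\lambda^2-o(1))S$. Combining this with (12) proves (a) with $c=\delta/4$.

*Part (b).* When $g=1$, we have $\lambda=1-p_0>0$, which proves the first claim. For the second, give the mass slot the value $\sum_{i\in E}w_iv_i/\sum_{i\in E}w_i$. In the calculation above, this replaces $h_i\mathbf 1_{i\in E}$ by $(h_i-1)\mathbf 1_{i\in E}$. Since $\mathbb E(h_i-1)^2=e^{\beta^2}-1$, the error becomes $(1-e^{-\sigma^2/2}+o(1))S$.

*Part (c).* Theorem 2 and (13) give $\mathcal E_{\rm opt}\ge(\Pr[\mathrm{Poisson}(\sigma^2/2)\ge4]-o(1))S$, while $\mathcal E_{\rm ev}=(1+o(1))S$. □

**Plain eviction (§6).** Take $g=1$, equal weights, unit values and a fixed retained set of size $m=\Theta(n)$. The average of $h_i$ over that set also tends to one. Up to $o(1/n)$ in $L^2$, the coefficient of $v_i$ in $o-\hat o$ is therefore $h_i(1/n-1/m)$ for a retained token and $h_i/n$ for an evicted one. The error is $e^{\beta^2}(1/m-1/n)+o(1/n)$, which equals $(n/m+o(1))\,\mathcal E_{\rm ev}$. □
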